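# THE INDIRECT POSTERIOR FOR DOUBLY CENSORED DATA AS A MINIMAL MIXTURE OF DIRECT POSTERIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** With doubly censored data, a Dirichlet process can be placed on the survival distribution (the direct approach) or on the law of the observables (the indirect approach). Kim (2009) claimed that the resulting posteriors agree. Suppose that the base measure has full support and that no time is both a left and a right censoring time. We show that the posteriors differ whenever a right censoring time precedes a left one, and we ask how many direct posteriors are needed to make up the indirect one. For a given set of censoring times, the answer is the number of real solutions of the self-consistency equations, including those with negative masses. The indirect posterior is a mixture of that many direct posteriors, whose priors are obtained by conditioning the Dirichlet process on record values. Fewer priors cannot serve for all data sets with these censoring times, even with signed weights. With signed weights, the same count holds for general censoring sets, and for every linear model on a finite sample space, where it is the maximum likelihood degree.

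**Key words and phrases:** Dirichlet process, doubly censored data, maximum likelihood degree, record values, self-consistency, weighted likelihood bootstrap.

## 1. Introduction

Consider a sample of $n$ survival times from a distribution $F$ on $[0,\infty)$, subject to independent double censoring. The data $\mathrm D_n$ consist of pairs $(W_i,\delta_i)$. The $i$th survival time equals $W_i$ if $\delta_i=1$, exceeds $W_i$ if $\delta_i=2$, and is at most $W_i$ if $\delta_i=3$. In the last two cases we call $W_i$ a right or a left censoring time, respectively.

Kim (2009) compared two posteriors for $F$. The direct posterior $\mathcal L_D$ comes from a Dirichlet process prior (Ferguson (1973)) on $F$. For the indirect posterior $\mathcal L_I$, one draws the law of the observables from its Dirichlet posterior and solves the self-consistency equations. Theorem 2 of that paper asserts that $\mathcal L_I=\mathcal L_D$, and a Bernstein-von Mises theorem is derived from it. Kim, Lee and Kim (2005) made a corresponding assertion in the noninformative limit.

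The identity is false. In Section 5 we give a sample of size two for which the posterior means of an interval probability are $11/25$ and $9/20$. This affects the proof of the Bernstein-von Mises theorem. It does not refute that theorem, which we do not study here.

The indirect approach is a weighted likelihood bootstrap. Exact Bayesian interpretations of such schemes are known for the unrestricted multinomial model (Newton and Raftery (1994)) and for right censoring (Lo (1993)). For general parametric models, the comparisons that we know of are asymptotic; see Newton and Raftery (1994), Lyddon, Holmes and Walker (2019), and Pompe (2021).

We ask an exact question: if one prior does not produce the indirect posterior, how many do? Fix the censoring times, and let $\kappa$ be the number of real solutions of the self-consistency equations. Only one solution is a distribution, and the indirect approach discards the others. Nevertheless, we construct $\kappa$ priors $\Pi_\sigma$, one for each solution, such that

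$$\mathcal L_I(\cdot|\mathrm D_n)=\sum_\sigma w_\sigma(\mathrm D_n)\,\Pi_\sigma(\cdot|\mathrm D_n),\qquad w_\sigma(\mathrm D_n)>0,$$

for every data set with these censoring times. We also prove that no smaller family will do.

The lower bound is a case of a general theorem. Consider a smooth, connected, closed model on a finite sample space. Its weighted likelihood bootstrap is a linear combination of posteriors under finitely many fixed priors if and only if the model is linear. The least number of priors is then the maximum likelihood degree of Catanese, Hoşten, Khetan and Sturmfels (2006). In that generality, the weights cannot always be taken nonnegative. The proof uses two known ideas from the theory of hyperplane arrangements: an orthogonality relation of Varchenko (2006), and the deletion-contraction argument for the polynomial spaces of Ardila and Postnikov (2010) and Holtz and Ron (2011).

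Section 2 sets up the two approaches. Section 3 counts the priors for general models and general censoring sets. Section 4 constructs the mixture for doubly censored data. Section 5 gives examples and the growth rate of $\kappa$. A determinant is evaluated in the Appendix.

## 2. The Two Bayesian Approaches

### 2.1. Finite sample spaces

Let $\Delta$ be the set of strictly positive probability vectors on a finite set $E$. A model is a nonempty set $M$ that is closed in $\Delta$. Products and quotients of vectors are taken coordinatewise, and $p^u=\prod_ep_e^{u_e}$. For $q\in\Delta$, let $\Phi(q)$ be a measurably chosen maximizer of $\sum_eq_e\log p_e$ over $p\in M$. Fix $\beta\in(0,\infty)^E$, and let $u\in\{0,1,\ldots\}^E$ be the observed counts.

- Direct: a prior $\Pi$ on $M$ gives the posterior $\Pi(dp|u)\propto p^u\,\Pi(dp)$.
- Indirect: $\mathcal L_I(\cdot|u)$ is the law of $\Phi(Q)$ when $Q\sim\text{Dirichlet}(\beta+u)$.

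Let $r(M)$ be the least $r$ for which there are priors $\Pi_1,\ldots,\Pi_r$ such that, for every $u$, $\mathcal L_I(\cdot|u)$ is a linear combination of the $\Pi_i(\cdot|u)$. The coefficients may depend on $u$. Put $r(M)=\infty$ if there is no such family.

Take $Q\sim\text{Dirichlet}(\beta)$, and write $P=\Phi(Q)$ and $\Lambda=Q/P$. Let $\nu_0$ be the law of $P$. Since $Q^u=P^u\Lambda^u$,

$$\mathcal L_I(dp|u)\propto p^u\,\nu_u(dp),\qquad \nu_u(dp)=\mathrm E(\Lambda^u|P=p)\,\nu_0(dp). \tag{2.1}$$

Dividing by $p^u$ shows that

$$r(M)\ge\dim\operatorname{span}\{\nu_u\}. \tag{2.2}$$

Equality holds if all the $\nu_u$ are finite, since a basis chosen from them can be normalized to give priors.

### 2.2. Censored data

Let $A_1,\ldots,A_m$ be distinct nonempty Borel subsets of a Polish space $\mathcal X$. They generate a partition into nonempty cells $I_0,\ldots,I_d$, and we suppose that $d\ge1$. Let $\alpha$ be a finite measure such that

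$$\alpha(I_i)>0,\qquad i=0,\ldots,d. \tag{2.3}$$

A *data set with censoring sets* $A_1,\ldots,A_m$ consists of any number of exact observations and, for each $j$, of $\phi_j\ge1$ observations known only to lie in $A_j$. Let $\alpha_n$ be $\alpha$ plus a unit mass at each exact observation. Write $\theta_i=\alpha_n(I_i)$, $a_i=F(I_i)$, and $a(A_j)=\sum_{I_i\subset A_j}a_i$.

- Direct: $\mathcal L_D(dF|\mathrm D_n)\propto\prod_jF(A_j)^{\phi_j}\,\mathrm{DP}_{\alpha_n}(dF)$.
- Indirect: draw $Q$ from the Dirichlet process on the disjoint union of $\mathcal X$ and $\{1,\ldots,m\}$, with base measure $\alpha_n$ on $\mathcal X$ and mass $\phi_j$ at $j$. Then $\mathcal L_I(\cdot|\mathrm D_n)$ is the law of the distribution $F$ that solves
$$F(dx)=Q(dx)+\sum_jQ\{j\}\,F(dx|A_j).$$

The last equation says that $F(\cdot|I_i)=Q(\cdot|I_i)$ for each $i$ and that, for some $b=(b_1,\ldots,b_m)$,

$$Q(I_i)=\pi_ia_i,\qquad Q\{j\}=b_j\,a(A_j),\qquad\text{where }\ \pi_i=1-\sum_{j:\,I_i\subset A_j}b_j. \tag{2.4}$$

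We call (2.4) the self-consistency equations. Adding them gives $\sum_ia_i=1$. Lemma 1 below implies that exactly one solution has all $a_i>0$. For doubly censored data, these are the two approaches compared in Section 3 of Kim (2009), and the $b_j$ are the jumps of the censoring distributions.

## 3. The Number of Priors

### 3.1. Linear models

A model is *linear* if $M=L\cap\Delta$, where $L$ is the affine hull of $M$. Let $T$ be the direction space of $L$, of dimension $d\ge1$. Define

$$L^*=\{y\in\mathbb R^E:\langle x,y\rangle=1\text{ for all }x\in L\},\qquad M^*=L^*\cap(0,\infty)^E.$$

The set $M^*$ is bounded, contains the vector $\mathbf 1$, and has dimension $|E|-1-d$. The likelihood equations $q/x\perp T$ can be written as

$$xy=q,\qquad x\in L,\quad y\in L^*. \tag{3.1}$$

The hyperplanes $\{x_e=0\}$ divide $L$ into regions. Let $\kappa(M)$ be the number of bounded regions. We use two published facts.

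**F1.** For every $q\in\Delta$, (3.1) has exactly one solution with $x$ in each bounded region, and no other real or complex solution (Varchenko (1995)). Thus $\kappa(M)$ is the maximum likelihood degree.

**F2.** $\kappa(M)$ is the beta invariant of the matroid of the linear forms $x_e$, $e\in E$, and $x_0=\sum_ex_e$ on the linear span of $L$ (Zaslavsky (1975)). This invariant is the common value $t_{10}=t_{01}$ of the two linear coefficients of the Tutte polynomial (Brylawski and Oxley (1992)).

For $x\in L$ with nonzero coordinates and $y\in L^*$, define a bilinear form on $T$ by

$$H(x,y)[\xi,\xi']=\sum_e\frac{y_e}{x_e}\,\xi_e\xi'_e.$$

Its determinant is taken in a fixed basis of $T$.

**Lemma 1.** *Let $M$ be linear. The map $(p,\lambda)\mapsto p\lambda$ is a diffeomorphism of $M\times M^*$ onto $\Delta$, with inverse $q\mapsto(\Phi(q),q/\Phi(q))$. If $Q\sim\text{Dirichlet}(\gamma)$, then $(\Phi(Q),Q/\Phi(Q))$ has density proportional to*

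$$p^{\gamma}\lambda^{\gamma-\mathbf 1}\det H(p,\lambda).$$

*This function is integrable in $\lambda$ for every $p\in M$.*

**Proof.** The log likelihood is strictly concave on $M$ and tends to $-\infty$ at the boundary. Its maximizer is therefore the only solution of (3.1) in $M$, so the map is a bijection with the stated inverse.

Let $T^*$ be the direction space of $L^*$. The differential is $(\xi,\eta)\mapsto\lambda\xi+p\eta$ on $T\times T^*$. Extend it by the same formula to $T\times T^\perp$, where $T^\perp=T^*\oplus\mathbb R\lambda$. The added vector $\lambda$ is congruent to $\mathbf 1$ modulo $T^*$, and its image has coordinate sum one. Hence the extension changes the determinant only by a constant factor.

Let the columns of $A$ and $B$ be orthonormal bases of $T$ and $T^\perp$. Take out the factor $\operatorname{diag}(p)$ and multiply on the left by the orthogonal matrix $[A,B]'$. This gives

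$$\big|\det[\operatorname{diag}(\lambda)A,\ \operatorname{diag}(p)B]\big|=p^{\mathbf 1}\det\big(A'\operatorname{diag}(\lambda/p)A\big)>0,$$

and the density follows. It is integrable in $\lambda$ for some $\tilde p\in M$ by Fubini's theorem. It is then integrable for all $p$, because $H(p,\lambda)\le\max_e(\tilde p_e/p_e)\,H(\tilde p,\lambda)$. ∎

**Lemma 2.** *For a linear model, the functions $\det H(\cdot,\lambda)$, $\lambda\in M^*$, span a space $V$ of dimension $\kappa(M)$.*

**Proof.** Regard the members of $V$ as rational functions on $L$. The determinant is a polynomial in $y$, and $M^*$ is open in $L^*$. Hence $\det H(\cdot,y)\in V$ for every $y\in L^*$.

*Lower bound.* Fix $q\in\Delta$, and let $(x^k,y^k)$, $k=1,\ldots,\kappa(M)$, be the solutions of (3.1). The form $H(x^k,y^k)$ is positive definite, since its coefficients are $q_e/(x_e^k)^2$. For $k\ne l$ and $\xi\in T$,

$$H(x^k,y^l)[x^k-x^l,\xi]=\langle y^l-q/x^k,\xi\rangle=\langle y^l-y^k,\xi\rangle=0.$$

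Thus the matrix with entries $\det H(x^k,y^l)$ is diagonal and nonsingular, and $\dim V\ge\kappa(M)$. This is the orthogonality relation in Theorem 3.1 of Varchenko (2006).

*Upper bound.* Let $X$ be the linear span of $L$, with a fixed basis. Put $\bar E=E\cup\{0\}$ and $x_0=\sum_{e\in E}x_e$. Fix $y\in L^*$ and put $y_0=-1$, so that $\sum_{e\in\bar E}y_ez_e=0$ for all $z\in X$. For $x\in X$ with nonzero coordinates, the form

$$\bar H[z,z']=\sum_{e\in\bar E}\frac{y_e}{x_e}z_ez_e'$$

on $X$ has $x$ in its kernel. Its adjugate is therefore $c(x)\,xx'$ for a scalar $c(x)$. Put $g(x)=c(x)\prod_{e\in\bar E}x_e$.

For a linear form $\ell$ on $X$, the coefficient of $t$ in $\det(\bar H+t\ell\ell')$ is $c(x)\ell(x)^2$. The Cauchy-Binet formula gives

$$\ell(x)^2g(x)=\sum_{B\subset\bar E,\ |B|=d}[\ell,B]^2\prod_{e\in B}y_e\prod_{e\in\bar E\setminus B}x_e, \tag{3.2}$$

where $[\ell,B]$ is the determinant of $\ell$ and the forms $x_e$, $e\in B$.

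We use (3.2) in three ways. Taking $\ell=x_0$ shows that $c$ is a fixed nonzero multiple of $\det H(\cdot,y)$ on $L$. Taking two independent forms $\ell$ shows that $g$ is a polynomial, homogeneous of degree $|\bar E|-\dim X-1$. Finally, for $0\ne v\in X$, taking $\ell$ with $\ell(v)\ne0$ gives

$$\deg_t\,g(x+tv)\le\#\{e\in\bar E:v_e\ne0\}-2\qquad\text{for all }x\in X. \tag{3.3}$$

Now consider any list $\mathcal A$ of $N$ linear forms on a space $X$ whose only common zero is the origin. Let $\mathcal P(\mathcal A)$ be the space of homogeneous polynomials of degree $N-\dim X-1$ that satisfy (3.3) for this list and all $v\neq0$. By F2, it suffices to prove that $\dim\mathcal P(\mathcal A)\le t_{01}(\mathcal A)$. This bound belongs to the theory of internal zonotopal spaces (Ardila and Postnikov (2010), Holtz and Ron (2011)). We include the induction on $N$.

If $\mathcal A$ has a coloop, some $v$ has just one nonzero coordinate, and $\mathcal P(\mathcal A)=0$. If $X=0$, both sides are $1$ for $N=1$ and $0$ otherwise. In the remaining case, choose a form $x_e$ that is neither a loop nor a coloop.

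Restriction to $\{x_e=0\}$ maps $\mathcal P(\mathcal A)$ into $\mathcal P(\mathcal A/e)$. A member of the kernel has the form $g=x_e\tilde g$. If $v_e\ne0$, passing from $g$ and $\mathcal A$ to $\tilde g$ and $\mathcal A\setminus e$ lowers both sides of (3.3) by one. If $v_e=0$, it changes neither side when $x_e\ne0$, and the bound extends to all $x$ by continuity. Hence $\tilde g\in\mathcal P(\mathcal A\setminus e)$, and

$$\dim\mathcal P(\mathcal A)\le t_{01}(\mathcal A/e)+t_{01}(\mathcal A\setminus e)=t_{01}(\mathcal A).\qquad∎$$

### 3.2. Smooth models

**Theorem 1.** *Let $M$ be a connected $C^2$ submanifold of $\Delta$, without boundary, closed in $\Delta$, and of dimension $d\ge1$. For every $\beta$, $r(M)=\kappa(M)$ if $M$ is linear, and $r(M)=\infty$ otherwise.*

**Proof.** Suppose first that $M$ is linear. Then $\Lambda$ is bounded, so the $\nu_u$ are finite and equality holds in (2.2). By Lemma 1, $\nu_u$ has density proportional to $p^\beta h_u(p)$, where

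$$h_u(p)=\int_{M^*}\lambda^{\beta+u-\mathbf 1}\det H(p,\lambda)\,d\lambda.$$

By Lemma 2, we can write

$$\det H(p,\lambda)=\sum_{i=1}^{\kappa(M)}f_i(p)g_i(\lambda),$$

where the $f_i$ form a basis of $V$ and the $g_i$ are linearly independent polynomials. Each $g_i$ is a linear combination of functions $\det H(p,\cdot)$, $p\in M$, so it is integrable against $\lambda^{\beta-\mathbf 1}$. Hence $h_u\in V$.

If the $h_u$ did not span $V$, a nontrivial combination $g$ of the $g_i$ would satisfy $\int\lambda^{u}g(\lambda)\lambda^{\beta-\mathbf 1}d\lambda=0$ for all $u$. The Weierstrass theorem would give $g=0$, a contradiction. Thus $r(M)=\kappa(M)$. For later use, we note that the same argument gives

$$\operatorname{span}\{h_u:u\in\mathcal U\}=V\quad\text{whenever the }\lambda^u,\ u\in\mathcal U,\text{ span the polynomials on }L^*. \tag{3.4}$$

Conversely, suppose that $r=r(M)<\infty$. Let $L_p$ be the affine tangent space of $M$ at $p$. By the likelihood equations, $(P,\Lambda)$ lies in the manifold $\{(p,\lambda):p\in M,\lambda\in L_p^*\}$, which has the same dimension as $\Delta$. The $C^1$ map $(p,\lambda)\mapsto p\lambda$ sends null sets to null sets, and $Q$ has a density. Hence $(P,\Lambda)$ has an absolutely continuous law. For $\nu_0$-almost every $p$, the conditional law $K_p$ of $\Lambda$ is therefore absolutely continuous on $L_p^*$. It has compact support, since $0\le\Lambda\le\mathbf 1/p$.

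By (2.1) and (2.2), outside one $\nu_0$-null set, all the moments of $K_p$ are fixed linear combinations of at most $r$ of them. Moments determine compactly supported signed measures, so any $r+1$ of these $K_p$ are linearly dependent. On the other hand, those belonging to different spaces $L_p^*$ are mutually singular. Thus $L_p^*$, and with it $L_p$, takes at most $r$ values on a set of full $\nu_0$-measure.

This set is dense in $M$. Indeed, as $q\to p\in M$, the Kullback-Leibler divergences satisfy $\mathrm{KL}(q,\Phi(q))\le\mathrm{KL}(q,p)\to0$, so $\Phi(q)\to p$. By continuity and connectedness, $L_p$ is a constant $L$. Then $M$ is open and closed in the convex set $L\cap\Delta$, and so equals it. ∎

### 3.3. General censoring sets

Return to the setting of Section 2.2. Let $\mathcal B=\{b:\text{all }b_j>0,\text{ all }\pi_i>0\}$. Define

$$J(a,b)=\Big(\prod_{i=0}^da_i\Big)\det\Big[\sum_{i=0}^d\frac{\pi_i}{a_i}\xi_i^2+\sum_{j=1}^m\frac{b_j}{a(A_j)}\xi(A_j)^2\Big]. \tag{3.5}$$

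Here the quadratic form is defined on $\{\xi:\sum_i\xi_i=0\}$, with the partial sums of $\xi$ as coordinates.

**Theorem 2.** *Assume (2.3). The number $\kappa$ of real solutions of (2.4) is the same for all $Q$ with positive masses $Q(I_i)$ and $Q\{j\}$. Moreover,*

$$\frac{d\mathcal L_I(\cdot|\mathrm D_n)}{d\mathcal L_D(\cdot|\mathrm D_n)}(F)\propto h(a)=\int_{\mathcal B}J(a,b)\,\pi^{\theta-\mathbf 1}b^{\phi-\mathbf 1}\,db. \tag{3.6}$$

*There are $\kappa$ priors on $F$ such that, for every data set with censoring sets $A_1,\ldots,A_m$, the indirect posterior is a linear combination of their posteriors. No smaller family of priors has this property.*

**Proof.** Fix $b^0\in\mathcal B$, with corresponding vector $\pi^0$. As $a$ runs over the open simplex, the vectors $p=\big((\pi_i^0a_i)_i,(b_j^0a(A_j))_j\big)$ form a linear model $M$. Its space $L^*$ consists of the vectors $(\pi/\pi^0,b/b^0)$, $b\in\mathbb R^m$. In these coordinates, (3.1) is (2.4), and $H$ is the form in (3.5). So $\kappa=\kappa(M)$ by F1.

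By Lemma 1, the indirect density of $a$ is proportional to $h(a)\,a^{\theta-\mathbf 1}\prod_ja(A_j)^{\phi_j}$. The direct density is the same expression without $h$. Under both approaches, the conditional distributions $F(\cdot|I_i)$ are independent of $a$ and of one another, and are Dirichlet processes whose base measures are the restrictions of $\alpha_n$. This proves (3.6).

By Lemma 2, the functions $J(\cdot,b)$, $b\in\mathcal B$, span a space of dimension $\kappa$, and this space contains every $h$. Choose a basis $J(\cdot,b^1),\ldots,J(\cdot,b^\kappa)$. These functions are positive. They are also bounded, since by the Cauchy-Schwarz inequality the form in (3.5) is at most $\sum_i\xi_i^2/a_i$, whose determinant is $1/\prod_ia_i$. The priors proportional to $J(a,b^k)\,\mathrm{DP}_\alpha(dF)$ have posteriors proportional to $J(a,b^k)\,\mathcal L_D(dF|\mathrm D_n)$, so they have the required property.

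Conversely, let $\Pi_1,\ldots,\Pi_r$ have that property. Consider data sets without exact observations, and divide by the likelihood $\prod_jF(A_j)^{\phi_j}$ on the set where it is positive. On that set, $h(a)\,\mathrm{DP}_\alpha(dF)$ lies in the span of the $\Pi_i$ for every $\phi$. The monomials $b^{\phi-\mathbf 1}$ span all polynomials in $b$. By (3.4), with $\beta=((\alpha(I_i))_i,\mathbf 1)$, these functions $h$ span a space of dimension $\kappa$. Hence $r\ge\kappa$. ∎

For example, let the censoring sets be all the intervals determined by $s$ inspection times. If $F_1,\ldots,F_s$ are the values of $F$ at these times, the hyperplanes are $F_i=F_j$, $F_i=0$ and $F_i=1$. Exactly $s!$ priors are needed.

## 4. The Main Theorem

For doubly censored data, the minimum in Theorem 2 is attained with positive weights, and the priors have a simple description. Let $t_1<\cdots<t_m$ be the distinct censoring times, $m\geq1$. We assume the following.

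**A1.** Each $t_j$ is either a right censoring time (type R, with $A_j=(t_j,\infty)$) or a left censoring time (type L, with $A_j=[0,t_j]$), but not both.

**A2.** The measure $\alpha$ gives positive mass to $I_0=[0,t_1]$, to each $I_j=(t_j,t_{j+1}]$, and to $I_m=(t_m,\infty)$.

A *pattern* is a collection $\sigma=\{[k_1,l_1],\ldots,[k_s,l_s]\}$, possibly empty, such that

$$1\le k_1<l_1<k_2<\cdots<l_s\le m,$$

each $k_i$ has type R, and each $l_i$ has type L.

A set $K\subset\{1,\ldots,m-1\}$ divides $\{1,\ldots,m\}$ into *clusters* of consecutive indices, by a cut between $j$ and $j+1$ for each $j\in K$. From every cluster in which some R precedes some L, retain the interval from its first R to its last L. The retained intervals form a pattern $\sigma(K)$.

We now define an auxiliary observation. Given $F$, take two independent infinite i.i.d. sequences from $F$, independent of the data. Mark the upper record values of the first sequence and the lower record values of the second. Let $\mathcal K$ be the set of $j\in\{1,\ldots,m-1\}$ for which $I_j$ contains a mark, and put $\Xi=\sigma(\mathcal K)$. Let $\Pi_\sigma$ be the conditional law of $F$ given $\Xi=\sigma$, when $F\sim\mathrm{DP}_\alpha$. It depends only on $\alpha$ and on the censoring times with their types.

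To describe the weights, let $b_j^R$ equal $b_j$ for type R and zero otherwise, and put $b_j^L=b_j-b_j^R$. Define

$$\pi[k,l]=1-\sum_{j<k}b_j^R-\sum_{j>l}b_j^L,\qquad G_K(b)=\prod_{\text{clusters }[k,l]}\pi[k,l]\prod_{j\in\{1,\ldots,m-1\}\setminus K}\pi_j.$$

Let $K_\sigma$ consist of all $j\in\{1,\ldots,m-1\}$ for which $j$ and $j+1$ do not lie in a common interval of $\sigma$. Put

$$C_\sigma=\int_{\mathcal B}G_{K_\sigma}(b)\,\pi^{\theta-\mathbf 1}b^{\phi-\mathbf 1}\,db.$$

**Theorem 3.** *Assume A1 and A2, and let $\kappa$ be the number of patterns.*

(i) *For every data set with these censoring times,*

$$\mathcal L_I(\cdot|\mathrm D_n)=\sum_\sigma w_\sigma\,\Pi_\sigma(\cdot|\mathrm D_n),\qquad w_\sigma\propto C_\sigma\Pr(\Xi=\sigma|\mathrm D_n), \tag{4.1}$$

*where the probability is computed under the direct approach. Also, $0<C_\sigma<C_\emptyset<\infty$ for $\sigma\ne\emptyset$.*

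(ii) *No family of fewer than $\kappa$ priors gives such a representation for all these data sets, even if the weights may be negative.*

(iii) *If all $Q(I_i)$ and $Q\{j\}$ are positive, (2.4) has exactly $\kappa$ real solutions, one for each pattern. The solution belonging to $\sigma$ has $a_j<0$ exactly when $k\le j<l$ for some $[k,l]\in\sigma$.*

The direct posterior is the mixture (4.1) with the factors $C_\sigma$ removed. Thus the indirect posterior arises from the direct one by changing the probabilities of the values of $\Xi$, while keeping the law of $F$ given $\Xi$. This is an instance of Jeffrey's rule; see Diaconis and Zabell (1982).

**Proof of Theorem 3.** Write $F_j=F([0,t_j])$ and $S_j=1-F_j$, with $F_0=0$ and $F_{m+1}=1$. Define the odds ratios

$$o_j=\frac{F_jS_{j+1}}{S_jF_{j+1}}\in(0,1),\qquad j=1,\ldots,m-1.$$

We first find the law of $\mathcal K$ given $F$, using a classical property of records (Shorrock (1972)). Let the terms of a sequence arrive at the times of a unit Poisson process. The first arrival times $\tau_i$ in the cells $I_i$ are independent exponentials with rates $a_i$. The cell $I_j$ contains an upper record if and only if $\tau_j<\min_{i>j}\tau_i$. The minimum of independent exponentials is independent of their order, so these events are independent. Their complements have probabilities $S_{j+1}/S_j$. For lower records, the corresponding probabilities are $F_j/F_{j+1}$. Hence

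$$\Pr(\mathcal K=K|F)=\prod_{j\in K}(1-o_j)\prod_{j\notin K}o_j.$$

Lemma 3 in the Appendix now states that

$$J(a,b)=\mathrm E\big(G_{\mathcal K}(b)\,\big|\,F\big). \tag{4.2}$$

Next, consider adding a cut $j$ inside a cluster $[k,l]$. Put $B^R=\sum_{i=k}^jb_i^R$ and $B^L=\sum_{i=j+1}^lb_i^L$. Then

$$\pi[k,j]=\pi_j+B^R,\qquad\pi[j+1,l]=\pi_j+B^L,\qquad\pi[k,l]=\pi_j+B^R+B^L.$$

The cut replaces the factor $\pi[k,l]\pi_j$ of $G_K$ by $\pi[k,j]\pi[j+1,l]$, and

$$\pi[k,j]\,\pi[j+1,l]-\pi[k,l]\,\pi_j=B^RB^L. \tag{4.3}$$

All the factors are positive on $\mathcal B$. So a cut never decreases $G_K$. It increases $G_K$ strictly if and only if the cluster has an R to the left of the cut and an L to the right.

If $\sigma(K)=\sigma$, then $K\subset K_\sigma$, and no cut in $K_\sigma\setminus K$ is of the strict kind. Therefore $G_K=G_{K_\sigma}$. By (3.6) and (4.2),

$$h(a)=\sum_\sigma C_\sigma f_\sigma(a),\qquad f_\sigma(a)=\Pr(\Xi=\sigma|F). \tag{4.4}$$

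Each $f_\sigma$ is positive, because $\sigma(K_\sigma)=\sigma$. Since $h$ is finite, so are the $C_\sigma$. If $\sigma\ne\emptyset$, the first cut added to $K_\sigma$ on the way to $K_\emptyset$ is strict, so $C_\sigma<C_\emptyset$. Finally,

$$\Pi_\sigma(dF|\mathrm D_n)=\frac{f_\sigma(a)\,\mathcal L_D(dF|\mathrm D_n)}{\Pr(\Xi=\sigma|\mathrm D_n)},$$

and (i) follows from (3.6) and (4.4).

For (iii), by F1 we must list the bounded regions in the space of $(F_1,\ldots,F_m)\in\mathbb R^m$. The argument is the usual one for graphic arrangements; compare Greene and Zaslavsky (1983) and Abrams and Kenyon (2017). Form a graph on $\{0,\ldots,m+1\}$ by joining consecutive indices, each R to $m+1$, and each L to $0$. A region specifies the sign of $F_i-F_j$ along every edge.

If some $j\in\{1,\ldots,m\}$ has no higher neighbor, or no lower neighbor, then $F_j$ can move to infinity within the region. Otherwise the maximum and minimum can occur only at $m+1$ and $0$, so all of $F_1,\ldots,F_m$ lie in $(0,1)$. A bounded region is thus determined by its maximal decreasing runs $F_k>\cdots>F_l$, $k<l$. The neighbor condition says precisely that each such $k$ has type R and each such $l$ has type L. Every pattern occurs as the set of runs of some point of $(0,1)^m$. This proves (iii).

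Part (ii) follows from (iii) and Theorem 2. ∎

**Corollary 1.** *Under A1 and A2, the density of $\mathcal L_I(\cdot|\mathrm D_n)$ with respect to $\mathcal L_D(\cdot|\mathrm D_n)$ depends on $F$ only through $o_1,\ldots,o_{m-1}$, and is nonincreasing in each. For any given data set, the two posteriors are equal if and only if no right censoring time precedes a left censoring time.*

**Proof.** The first statement follows from (3.6), (4.2) and (4.3). If no R precedes an L, the empty pattern is the only one, and $h$ is constant. Otherwise $h<C_\emptyset$ everywhere, while $h\to C_\emptyset$ as all $o_j\to0$. Thus $h$ is continuous and nonconstant on the simplex, where the direct density of $a$ is positive. ∎

**Remark.** The proof of (ii) uses data sets with repeated censoring times. Ties are not needed if each prior has a density with respect to $\mathrm{DP}_\alpha$ that depends only on $a$. In that case, keep $\phi=\mathbf 1$ and vary the exact observations. Since $b_j=\pm(\pi_j-\pi_{j-1})$, the monomials in $\pi$ span the polynomials in $b$, and (3.4) applies again.

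## 5. Examples and Large Samples

**Example 1.** Observe one survival time right censored at $t_1$ and one left censored at $t_2>t_1$. Let $\alpha$ be nonatomic with full support and with mass one on each of the three cells. Then $\mathcal B$ is the triangle $b_1,b_2>0$, $b_1+b_2<1$. The Jacobian of (2.4) is

$$(1-a_0)(1-a_2)\,J(a,b)=(1-a_0)(1-a_2)(1-b_1)(1-b_2)-a_0a_2b_1b_2.$$

This is not a function of $a$ times a function of $b$, contrary to Lemma 1 of Kim (2009). There are two patterns, with

$$C_\emptyset=\int_{\mathcal B}(1-b_1)(1-b_2)\,db=\frac5{24},\qquad C_{\{[1,2]\}}=\int_{\mathcal B}(1-b_1-b_2)\,db=\frac4{24}.$$

The direct density of $a$ is proportional to $a_1+a_0a_2$, and the indirect density to $5a_1+4a_0a_2$. Under the uniform distribution on the simplex, $a_1$, $a_0a_2$, $a_1^2$ and $a_0a_1a_2$ have means $1/3$, $1/12$, $1/6$ and $1/60$. Hence the posterior mean of $F((t_1,t_2])$ is $11/25$ by the direct approach and $9/20$ by the indirect approach.

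**Example 2.** Positivity of the weights does not extend to Theorem 1. Let $E=\{1,\ldots,5\}$ and $L=\mathbf 1/5+T$, where $T$ is spanned by $\cos(2\pi e/5)$ and $\sin(2\pi e/5)$. Then $L^*-\mathbf 1$ is spanned by $\cos(4\pi e/5)$ and $\sin(4\pi e/5)$. Both $M$ and $M^*$ are regular pentagons, with sides $p_e=0$ and $\lambda_e=0$, and $\kappa(M)=6$. By the proof of Lemma 2, $p^{\mathbf 1}\det H(p,\lambda)$ has degree at most two in each of $p$ and $\lambda$.

Suppose that six priors sufficed with nonnegative weights. They would form a basis of the span of the $\nu_u$, and so have densities $p^{\beta-\mathbf 1}f_i(p)$ with nonnegative quadratics $f_i$. We could then write

$$p^{\mathbf 1}\det H(p,\lambda)=\sum_{i=1}^6f_i(p)g_i(\lambda),$$

with nonzero quadratics $g_i$ such that $\int\lambda^{\beta+u-\mathbf 1}g_i\,d\lambda\ge0$ for all $u$. For $\lambda^0\in M^*$ and $u=\lfloor N\lambda^0\rfloor$, the normalized measures $\lambda^{\beta+u-\mathbf 1}d\lambda$ concentrate at $\lambda^0$ as $N\to\infty$. Hence $g_i\ge0$ on $M^*$.

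By the Cauchy-Binet formula, the left side vanishes when $p_e=\lambda_e=0$. So for each $e$, either $f_1$ vanishes on side $e$ of $M$ or $g_1$ vanishes on side $e$ of $M^*$. One of these nonzero quadratics then vanishes on three distinct lines, which is impossible.

We finish with the size of $\kappa$ for doubly censored data. Write the types of $t_1,\ldots,t_m$ as a word $\omega$, and replace its letters by

$$\mathrm R=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\mathrm L=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Patterns are subsequences of the form RL$\cdots$RL, so $\kappa(\omega)$ is the upper left entry of the matrix product. The words RL, RLRL, RLRLRL, $\ldots$ give the Fibonacci numbers $2,5,13,\ldots$.

Let $\gamma_\ell(\rho)=\ell^{-1}\mathrm E\log\kappa(\omega)$, where $\omega$ has $\ell$ independent letters, each equal to R with probability $\rho$. We have $\kappa(\omega\omega')\ge\kappa(\omega)\kappa(\omega')$ and $\kappa(\omega)\le2^\ell$. Hence $\gamma_\ell(\rho)$ has a limit $\gamma(\rho)\le\log2$.

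**Theorem 4.** *Let the $(W_i,\delta_i)$ be i.i.d., and suppose that $\mu(\cdot)=\Pr(W\in\cdot,\ \delta\ne1)$ has no atoms. Put $\rho(t)=\Pr(\delta=2|W=t,\delta\ne1)$. Then the number $\kappa_n$ of patterns for $\mathrm D_n$ satisfies*

$$\frac1n\log\kappa_n\to\int\gamma(\rho(t))\,\mu(dt)$$

*in probability. The limit is positive if and only if $\mu\{0<\rho<1\}>0$.*

**Proof.** Let $\|\omega\|$ be the sum of the entries of the matrix product. This quantity is submultiplicative. A word of length at most $\ell$ is either $\mathrm L^i\mathrm R^j$, with $\kappa=1$, or $\mathrm L^i\mathrm R\omega'\mathrm L\mathrm R^j$, with $\kappa=\|\omega'\|$. In both cases, $\|\omega\|\le9(\ell+2)^2\kappa(\omega)$. Split the observed word into blocks $\omega_k$ of length $\ell$, the last possibly shorter. Then

$$0\le\log\kappa_n-\sum_k\log\kappa(\omega_k)\le\Big(\frac n\ell+1\Big)\log\{9(\ell+2)^2\}. \tag{5.1}$$

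Given the censoring times, the letters are independent, with probabilities $\rho(t_j)$. If $\rho$ is a step function, the law of large numbers on each step gives

$$\frac1n\sum_k\log\kappa(\omega_k)\to\int\gamma_\ell(\rho)\,d\mu$$

in probability. For general $\rho$, couple the letters with those generated by a step function $\tilde\rho$, so that the expected number of disagreements is $n\int|\rho-\tilde\rho|\,d\mu$. Each disagreement changes the sum by at most $\ell\log2$, and $\gamma_\ell$ is a polynomial. The convergence therefore holds for every $\rho$. Letting $\ell\to\infty$ in (5.1) gives the stated limit.

Any collection of adjacent pairs RL is a pattern, so $\gamma(\rho)\ge\rho(1-\rho)\log2$. Also $\gamma(0)=\gamma(1)=0$, which proves the last statement. ∎

## A. Appendix

**Lemma 3.** *Under A1, for $a$ in the open simplex and $b\in\mathcal B$,*

$$J(a,b)=\sum_{K\subset\{1,\ldots,m-1\}}G_K(b)\prod_{j\in K}(1-o_j)\prod_{j\notin K}o_j.$$

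**Proof.** Put $\eta_j=\xi_0+\cdots+\xi_{j-1}$, so that $\eta_0=\eta_{m+1}=0$. The form in (3.5) becomes

$$\sum_{i=0}^m\frac{\pi_i}{a_i}(\eta_{i+1}-\eta_i)^2+\sum_{j=1}^mv_j\eta_j^2,\qquad v_j=\frac{b_j^R}{S_j}+\frac{b_j^L}{F_j}.$$

Define $z_0=0$, $s_0=1$, and

$$z_{j+1}=z_j+a_js_j,\qquad\pi_js_j=\pi_{j-1}s_{j-1}+v_jz_j.$$

The matrix of the form is tridiagonal. The three-term recurrence for its leading principal minors shows that the $j$th minor is $(z_{j+1}/a_0)\prod_{i=1}^j(\pi_i/a_i)$. Hence

$$J(a,b)=\pi_1\cdots\pi_m\,z_{m+1}. \tag{A.1}$$

Put

$$x_j=z_j+S_js_j=z_{j+1}+S_{j+1}s_j,\qquad U_j=z_j/F_j.$$

Then $x_0=U_1=1$ and $x_m=z_{m+1}$. Since $\pi_j-\pi_{j-1}=b_j^L-b_j^R$,

$$\pi_jx_j-\pi_{j-1}x_{j-1}=(b_j^L-b_j^R+S_jv_j)z_j=b_j^LU_j. \tag{A.2}$$

Also, $x_j-U_j=(s_j-x_j)S_j/F_j$ and $x_j-U_{j+1}=(s_j-x_j)S_{j+1}/F_{j+1}$. Therefore

$$U_{j+1}=o_jU_j+(1-o_j)x_j,\qquad j=1,\ldots,m-1. \tag{A.3}$$

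For fixed $b$, (A.2) and (A.3) express $x_m$ as a polynomial in $o_1,\ldots,o_{m-1}$ that is affine in each variable. It suffices to evaluate this polynomial at the vertices of the cube.

Set $o_j=0$ for $j\in K$ and $o_j=1$ otherwise. By (A.3), $U_j=x_{k-1}$ throughout a cluster $[k,l]$. Summing (A.2) over the cluster gives

$$\pi_lx_l=\Big(\pi_{k-1}+\sum_{j=k}^lb_j^L\Big)x_{k-1}=\pi[k,l]\,x_{k-1}.$$

Thus $x_m$ is the product of $\pi[k,l]/\pi_l$ over the clusters. The right endpoints of the clusters form the set $K\cup\{m\}$, so the right side of (A.1) equals $G_K(b)$ at this vertex. ∎
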